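# Period Three Sets the Price: Sharp Asymptotics for Cancelling Polynomial Trends in Equal-Weight Samples of Dyadic Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

MEROS estimates far-field attention from a random set of keys that is drawn in advance, and it gives every sampled key the same weight $r$. Its reflected pairs cancel linear trends in a $4\times4$ cell, but they can have $15/7$ times the variance of a simple random sample. We ask for the least worst-case inflation when every polynomial trend of degree below $t$ must cancel on every draw. Fix the dimension and a power of two $r\ge2$, and let the side of a cell of $N$ keys grow through powers of two. Uniformly for $t\le(2-\varepsilon)\log_3N$, the least inflation is
$$(1+o(1))\max\{1,\ \gamma\,3^t/N\},$$
where $\gamma$ is explicit and periodic in $t$. No such sample exists once $t\ge2\log_3(2N)$. The whole loss is forced by **stripes of period three**, and one nested family attains the optimum at any fixed set of such budgets. For sides $M2^\ell$ with $M$ fixed and $105\nmid M$, the least non-divisor of the side takes the place of three. The lower bound holds at every size. The matching construction is asymptotic, and we give no efficient sampler for it.

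> **What the results offer** (fixed dimension and budgets, large cells of side $2^\ell$)
> - **Free cancellation.** If $3^t=o(N)$, all trends of degree below $t$ can be removed at a worst-case variance within $1+o(1)$ of independent sampling.
> - **A sharp limit.** The inflation can stay bounded exactly when $t\le\log_3N+O(1)$.
> - **A better side.** Sides $3\cdot2^\ell$ move this limit to $2\log_5N$, about 37% higher.

## 1 Introduction

Yu, Xue, Wei and Zhao [1] accelerate vision transformers by reading only one far key in $r$. Their sample ignores the input, includes each key with probability $1/r$, and gives all sampled keys one weight. The samples for $r=8,4,2$ are nested. To lower the variance, each $4\times4$ cell keeps pairs of positions that are reflections of each other. This cancels affine trends exactly and multiplies the variance of the even part by $15/7$.

The factor $15/7$ raises a question. **How much worst-case variance must such a sample give up in order to cancel all trends of degree below $t$?**

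A dimension count suggests that the answer is almost none. In a square cell of $N$ keys, cancellation removes only $t(t+1)/2$ directions, and their variance could be spread over all the others. The count is right for small $t$, but it fails already at $t\approx\log_3N$. The reason is arithmetic. Equal weights make the sampling error an integer polynomial, and cancellation makes its value at a cube root of unity divisible by $(\sqrt{-3})^t$. On a dyadic cell this value cannot be zero. Every draw therefore has a large component of period three.

The main work is to show that this is the only obstruction to leading order. Our contributions are as follows.

- We give a lower bound on the inflation for every cell size (Theorem 1).
- We match it asymptotically, including its constant, with nested samples (Theorem 2). This needs fixed dimension, fixed dyadic budgets and sides $M2^\ell$ whose least non-divisor is a fixed prime. For dyadic sides it covers all $t\le(2-\varepsilon)\log_3N$, and we compute the constant (Proposition 1).
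- We show that digitally shifted linear designs lose a power of $N$ at some orders where the optimum is free (Proposition 2).

## 2 Related Work

**Balance and robustness.** The top eigenvalue of the assignment covariance has measured the risk of a restricted randomization since Efron [2], and Kallus [3] studies related minimax designs. The Gram–Schmidt Walk [4] bounds this eigenvalue while balancing covariates approximately. The cube method [5] and sub-isotropic rounding [6] preserve linear constraints until few fractional coordinates remain, and must then relax them. Fitas [7] computes minimax costs of exact balance for small blocks of orderings. We determine the cost of exact balance for a growing number of polynomial constraints. It turns out to be arithmetic, so it is not visible to a method that only balances approximately.

**Random quadrature.** Unbiased rules that are exact on polynomials go back at least to Haber [8]. Recent constructions obtain exactness by adjusting weights [9, 10]. Scrambled nets have equal weights, and their worst-case inflation is Owen's gain coefficient [11]. Higher-order nets [12] exploit smoothness through linear conditions on binary digits. Section 4 compares the optimum with linear designs on the grid.

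**Spectral-null sequences.** For $r=2$ in one dimension, our draws are the $\pm1$ polynomials with a zero of order $t$ at 1 [13]. Boyd [14] bounded $t$ by evaluating them at roots of unity, and the divisibility step of Theorem 1 is his argument. The period-three bias of the Thue–Morse sequence was found by Newman [15]. Freiman and Litsyn [16] count these sequences when the length is large compared with the order. For length $2^\ell$, the constructions in [17] give order about $\frac{52}{51}\ell$. These works concern existence and counting. Theorem 2 gives the optimal covariance, for orders up to about $1.26\,\ell$.

**Tools.** Our rounding lemma follows Kuperberg, Lovett and Peled [18] in combining Fourier inversion with local decoding; see also [19]. Their existence theorem assumes a transitive symmetry, which a cell lacks, and it does not bound the covariance. Products of Vandermonde type are classical in the Erdős–Szekeres problem [20]. We use the equality case of their bound to match the arithmetic obstruction.

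## 3 Method

This section states the results. The derivations of the two theorems and of Proposition 1 are outlines, and Appendix B has the full proofs.

### 3.1 Designs and Their Price

A cell is $\Omega=\{0,\dots,L-1\}^d$, with $N=L^d$ keys. Images have $d=2$. A *design* of budget $r\in\{2,4,8,\dots\}$ is a random set $J\subset\Omega$ with $\Pr[u\in J]=1/r$ for every $u$. Put $X=r\mathbf 1_J-\mathbf 1$. The estimate $r\sum_{u\in J}f(u)$ of $\sum_u f(u)$ then has error $\langle X,f\rangle$.

The design has *order* $t\ge1$ if $\langle X,f\rangle=0$ on every draw, for every polynomial $f$ of total degree below $t$. Its *price* is
$$\Gamma=\sup_{f\ne0}\frac{\mathbb E\langle X,f\rangle^2}{(r-1)\|f\|^2}.$$
Independent sampling has price 1, and simple random sampling has price $N/(N-1)$. The reflected pairs of [1] have order 2 and price $\frac{15}{7}\cdot\frac{16}{15}=\frac{16}{7}$. Let $\Gamma^*(L,r,t)$ be the least price of a design of order $t$.

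### 3.2 Where the Price Lies

We identify a function $g$ on $\Omega$ with the polynomial $g(z)=\sum_ug_uz^u$, and write $S(z)$ for the polynomial of $\mathbf 1$. Let $p$ be an odd prime that does not divide $L$, and put
$$\omega=e^{2\pi i/p},\qquad \mathcal Z=\{\omega,\dots,\omega^{p-1}\}^d,\qquad \kappa_t=p^{2t/(p-1)}.$$
For $p=3$ we have $\kappa_t=3^t$.

A *profile* is a family $b=(b_\zeta)_{\zeta\in\mathcal Z}$ in $\mathbb Z[\omega]$ that commutes with Galois conjugation and satisfies
$$(1-\omega)^t\mid b_\zeta,\qquad b_\zeta\equiv-S(\zeta)\pmod r .$$
Define
$$\gamma=\frac{1}{(r-1)\kappa_t}\,\inf\big\|\mathbb E\,bb^*\big\|_{\mathrm{op}}, \tag{1}$$
where the infimum runs over finitely supported random profiles of mean zero. For fixed $d,p,r$, the constant $\gamma$ is positive and finite. It is periodic in $t$ and depends on $L$ only modulo $p$ (Appendix B.1).

**Theorem 1 (Stripes do not cancel).** *Let $p$ be an odd prime with $p\nmid L$. Every design of budget $r$ and order $t$ has*
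$$\Gamma\ \ge\ \max\Big\{1,\ \frac{\gamma\,\kappa_t}{(L+p-1)^d}\Big\}.$$
*No such design exists if $\kappa_t\ge4N^2$.*

*Derivation.* The values $X(\zeta)$ form a random profile of mean zero. Test the design on functions of period $p$.

### 3.3 No Other Pattern Costs More

Fix an odd $M$ and let $L=M2^\ell$. Let $p$ be the least positive integer that does not divide $L$ for large $\ell$, and **assume that $p$ is prime**. This holds whenever $105\nmid M$, and then $p\in\{3,5,7\}$.

**Theorem 2 (Price law).** *Fix $d$, $s\ge1$, $\varepsilon\in(0,1)$ and $M$ as above, and let $\ell\to\infty$. For each $r\in\{2,4,\dots,2^s\}$ choose an order $t_r\ge1$ with $\kappa_{t_r}\le N^{2-\varepsilon}$. Then there are designs $J_2\supset J_4\supset\dots\supset J_{2^s}$, nested on every draw, such that $J_r$ has budget $r$, order $t_r$ and price at most*
$$(1+o(1))\max\{1,\ \gamma\,\kappa_{t_r}/N\}.$$
*Here $\gamma$ is the constant (1) for $r$ and $t_r$, and the $o(1)$ is uniform in the orders.*

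*Derivation.* Draw a nearly optimal profile. First realize it by an integer polynomial, with no bound on the coefficients. Next turn this polynomial into a fractional sample that is close to a pure wave of period $p$ and keeps the right divisibility. The corrections are negligible because a Vandermonde product attains its maximum only at the primitive $p$-th roots of unity. Finally, round to a set by conditioning independent draws. The rounding noise is orthogonal to the wave, so the price is the maximum of the two terms and not their sum.

**Proposition 1 (The constant).** *Let $p=3$, and define $a\in[1,r/2]$ by $3^{\lceil t/2\rceil}a\equiv\pm1\pmod r$. In every dimension,*
$$(r-1)\gamma=\begin{cases}\tfrac32a(r-a),& t\text{ even},\\[2pt] \max\{\tfrac32a(r-a),\ 3a(r-2a)\},& t\text{ odd}.\end{cases}$$

*Derivation.* Problem (1) reduces to finding a random point of the triangular lattice with a given mean and the least top covariance eigenvalue. One rhombus supports the optimum.

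For the budgets of MEROS, $\gamma$ has the following values.

| | $t\equiv0$ | $t\equiv1$ | $t\equiv2$ | $t\equiv3\pmod 4$ |
|---|---|---|---|---|
| $r=2$ | $3/2$ | $3/2$ | $3/2$ | $3/2$ |
| $r=4$ | $3/2$ | $2$ | $3/2$ | $2$ |
| $r=8$ | $3/2$ | $45/14$ | $45/14$ | $18/7$ |

The two theorems together give the following.

**Corollary 1 (Threshold).** *Under the assumptions of Theorem 2, and uniformly for $\kappa_t\le N^{2-\varepsilon}$,*
$$\Gamma^*(L,r,t)=(1+o(1))\max\{1,\ \gamma\kappa_t/N\}.$$
*The least price is bounded exactly when $t\le\frac{p-1}{2}\log_pN+O(1)$.*

The threshold is $\log_3N$ for sides $2^\ell$. It is $2\log_5N$ for sides $3\cdot2^\ell$, and $3\log_7N$ for sides $15\cdot2^\ell$.

### 3.4 The Attention Output

Consider one query with attention weights $w_u$, values $\mathbf v_u$ and output $\mathbf o$, and let $D\ge\max_u\|\mathbf v_u-\mathbf o\|$. As in [1], compute the near field exactly, sample the far cells independently, and normalize to obtain $\hat{\mathbf o}$. Let $R_c(f)$ be the squared distance, on cell $c$, from $f$ to the polynomials of degree below $t$.

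**Corollary 2 (The price is paid by attention).** *If every far cell uses a design of order $t$ and price $\Gamma$, then*
$$\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le4\Gamma(r-1)\sum_c\Big(R_c\big(w(\mathbf v-\mathbf o)\big)+D^2R_c(w)\Big).$$
*On some input, this mean squared error is $(1-1/N)\Gamma$ times that of simple random sampling in each cell.*

*Derivation.* Put $\mathbf U=\sum_uX_uw_u(\mathbf v_u-\mathbf o)$ and $\delta=\sum_uX_uw_u$, with sums over the far keys. The proof of Theorem 1 in [1] shows that $\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le4\mathbb E\|\mathbf U\|^2+4D^2\mathbb E\delta^2$. Variances add over cells. In each cell we may subtract a polynomial before applying the definition of $\Gamma$, which proves the bound.

For the second claim, take equal logits. Let the values be zero, except on one cell where they form a top eigenvector $f$ of $\mathbb EXX^\top$. The sample size is fixed, so the normalizer is exact and the error is proportional to $\langle X,f\rangle$. Since $f\perp\mathbf 1$, simple random sampling has variance $(r-1)\frac{N}{N-1}\|f\|^2$. ∎

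## 4 The Price in Practice

Let $L=2^\ell$ and identify a position with its $n_0=\log_2N$ bits. A *digital design* draws a subspace $C\subset\mathbb F_2^{n_0}$ of dimension $\log_2r$ and an independent uniform position $u_0$. It keeps the positions $u$ with $\chi\cdot u=\chi\cdot u_0$ for all $\chi\in C$. The reflected pair at $r=8$ is of this form, with $C$ the words of even weight.

**Proposition 2 (Digital designs).** *A digital design has order $t$ exactly when every nonzero word of $C$ has Hamming weight at least $t$ almost surely. Its price is*
$$\Gamma=\frac{N}{r-1}\max_{\chi\ne0}\Pr[\chi\in C]\ \ge\ \frac{N}{\#\{\chi:|\chi|\ge t\}}.$$

*Derivation.* With $W_\chi(u)=(-1)^{\chi\cdot u}$, we have $X=\sum_{\chi\in C\setminus0}W_\chi(u_0)W_\chi$. Hence $\mathbb E\langle X,f\rangle^2=\sum_{\chi\ne0}\Pr[\chi\in C]\langle W_\chi,f\rangle^2$. The polynomial of $W_\chi$ is a product of factors $1\pm z_i^{2^j}$ with $|\chi|$ minus signs, so it vanishes at $(1,\dots,1)$ to order exactly $|\chi|$. The probabilities sum to $r-1$. ∎

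Take $t=\lceil\alpha\log_2N\rceil$ with $\frac12<\alpha<\log_32\approx0.63$. Every digital design then has price at least $N^{1-h_2(\alpha)}$, where $h_2$ is the binary entropy. The optimum tends to 1.

**An explicit design on a tile.** Digital designs remain useful at small sizes. On a $16\times16$ tile, let
$$C'=\langle10101011,\,01100110,\,00011110\rangle,\qquad C''=\langle11111100,\,11001111,\,10101010\rangle.$$
Their nonzero weights are $4,4,4,5,5,5,5$ and $4,4,4,4,4,6,6$. Choose $C'$ with probability $5/7$ and $C''$ otherwise, permute the eight bits uniformly, and choose a uniform ordered basis. Budget $2^j$ uses the first $j$ basis words and a common $u_0$.

A given word of weight 4 or 5 is then used with probability $\frac{5}{686}(r-1)$, and one of weight 6 with probability $\frac{2}{686}(r-1)$. So these nested designs cancel every cubic on the tile at price $640/343<1.87$, against $16/7>2.28$ for reflected pairs. Neither design dominates, because the pairs cancel affine trends in each small cell separately.

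**Limits.** We ran no experiments. The proof of Theorem 2 needs cells far larger than those used in [1], and it does not provide an efficient sampler.

## 5 Conclusion

On large dyadic cells and at fixed budgets, an equal-weight sample can cancel trends of degree below $t$ at no asymptotic cost as long as $3^t=o(N)$. Up to $t=(2-\varepsilon)\log_3N$, the least price is determined to leading order by the stripes of period three, and nesting the budgets does not raise it. An efficient sampler that reaches the threshold, and the law for budgets that grow with the cell, remain open.

## References

1. H. Yu, F. Xue, H. Wei, G. Zhao. MEROS: The more a ViT sees, the less precise it needs to attend. arXiv:2611.40234, 2026.
2. B. Efron. Forcing a sequential experiment to be balanced. *Biometrika*, 1971.
3. N. Kallus. Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. B*, 2018.
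4. C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. arXiv:1911.03071.
5. J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
6. N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
7. R. Fitas. The cost of balance in order-sampled model comparisons. arXiv:2612.04425, 2026.
8. S. Haber. Stochastic quadrature formulas. *Math. Comp.*, 1969.
9. N. Chopin, M. Gerber. Higher-order Monte Carlo through cubic stratification. *SIAM J. Numer. Anal.*, 2024.
10. S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
11. A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 1997.
12. J. Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Ann. Statist.*, 2011.
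13. R. Roth, P. Siegel, A. Vardy. High-order spectral-null codes: constructions and bounds. *IEEE Trans. Inf. Theory*, 1994.
14. D. W. Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. *Math. Comp.*, 1997.
15. D. J. Newman. On the number of binary digits in a multiple of three. *Proc. AMS*, 1969.
16. G. Freiman, S. Litsyn. Asymptotically exact bounds on the size of high-order spectral-null codes. *IEEE Trans. Inf. Theory*, 1999.
17. J. Buhler, S. Golan, R. Pratt, S. Wagon. Littlewood polynomials, spectral-null codes, and equipowerful partitions. arXiv:1912.03491.
18. G. Kuperberg, S. Lovett, R. Peled. Probabilistic existence of regular combinatorial structures. *GAFA*, 2017.
19. R. Peled, A. Sen, O. Zeitouni. Double roots of random Littlewood polynomials. arXiv:1409.2034.
20. F. V. Atkinson. On a problem of Erdős and Szekeres. *Canad. Math. Bull.*, 1961.

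# Appendix

## A Notation and Setting

Let $\mu_q$ be the set of $q$-th roots of unity. For a polynomial $g$, let $\|g\|_1$ be the sum of the moduli of its coefficients. Let $T_i$ be the shift $(T_iv)(u)=v(u+e_i)$. We pair a polynomial $g$ of any degree with a function $v$ on $\mathbb Z^d$ by
$$\langle g,v\rangle=\sum_ug_uv(u)=(g(T)v)(0).$$

Let $\mathfrak m=(1-z_1,\dots,1-z_d)\subset\mathbb Z[z]$. The Taylor coefficients of $g$ at $(1,\dots,1)$ are its pairings with the functions $\prod_i\binom{u_i}{j_i}$. Hence an integer polynomial annihilates all polynomials of degree below $t$ exactly when it lies in $\mathfrak m^t$.

We use three standard facts about $\mathbb Z[\omega]$. The difference of two distinct $p$-th roots of unity is a unit times $1-\omega$. The element $1-\omega$ has norm $p$. The prime $p$ is a unit times $(1-\omega)^{p-1}$.

The characters $\zeta^u$, $\zeta\in\mathcal Z$, are orthogonal on the box of side $p\lceil L/p\rceil$, which contains $\Omega$. With $N'=(L+p-1)^d$, this gives
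$$\Big\|\sum_{\zeta\in\mathcal Z}c_\zeta\zeta^u\Big\|^2\le N'\sum_{\zeta}|c_\zeta|^2,\qquad \sum_{\zeta\in\mathcal Z}|f(\zeta)|^2\le N'\|f\|^2. \tag{2}$$

From B.3 on, $L$ is large. Constants $c,C>0$ may depend on $d,s,M,\varepsilon$ and on a tolerance $\eta$ fixed in B.5, but not on $L$ or $t$. The symbols $\lesssim$ and $\tilde O$ hide factors $C(\log L)^C$.

## B Proofs

### B.1 Profiles and Proof of Theorem 1

*Basic properties.* The Galois group acts freely on $\mathcal Z$, and $r$ is coprime to $1-\omega$. So profiles exist by the Chinese remainder theorem. If $b$ is a profile, so is $(1-r)b$. Mixing the two with probabilities $1-1/r$ and $1/r$ gives mean zero, so $\gamma$ is finite.

Since $p\nmid L$, the value $S(\zeta)=\prod_i(1-\zeta_i^L)/(1-\zeta_i)$ is a unit, and therefore $b_\zeta\ne0$. The norm of $b_\zeta$ is a nonzero multiple of $p^t$. Its $p-1$ conjugates are entries of $b$, so
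$$\max_\zeta|b_\zeta|\ge\kappa_t^{1/2}. \tag{3}$$
Taking the trace in (1) shows that $\gamma>0$.

If $p^j\equiv1\pmod r$, multiplication by $p^j$ maps the profiles of order $t$ onto those of order $t+(p-1)j$. Also $S(\zeta)$ depends only on $L\bmod p$. Up to scaling, (1) therefore consists of finitely many problems. In particular, for each $\eta>0$ there is a random profile of mean zero with
$$\|\mathbb Ebb^*\|_{\mathrm{op}}\le(1+\eta)(r-1)\gamma\kappa_t,\qquad |b_\zeta|\le C\kappa_t^{1/2}, \tag{4}$$
where $C$ does not depend on $L$ or $t$.

*The lower bound.* The indicator of one position gives $\Gamma\ge1$. On every draw, $X\in\mathfrak m^t$ and $X\equiv-S\pmod r$. Thus $b=(X(\zeta))_\zeta$ is a random profile of mean zero. Apply the definition of $\Gamma$ to the real and imaginary parts of $\sum_\zeta\bar c_\zeta\zeta^u$. By (2),
$$\mathbb E|c^*b|^2\le\Gamma(r-1)N'|c|^2 .$$
Hence $\gamma\kappa_t\le\Gamma N'$. Finally, $|J|=N/r$ gives $|X(\zeta)|\le\|X\|_1<2N$, and (3) gives $\kappa_t<4N^2$. ∎

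### B.2 Proof of Proposition 1

For $p=3$, the set $\mathcal Z$ consists of conjugate pairs. Independent choices on different pairs make $\mathbb Ebb^*$ block diagonal, and no coupling has a norm below that of a block. So it suffices to optimize one block. Its norm is $\mathbb E|b_\zeta|^2+|\mathbb Eb_\zeta^2|$, which is twice the top eigenvalue of the covariance of $b_\zeta$ as a planar vector.

Put $\theta=\sqrt{-3}$ and $x=a/r$. The unit $S(\zeta)$ has modulus 1. Writing $b_\zeta=-S(\zeta)\theta^tb'$, the conditions become $b'\equiv\pm a$ for even $t$ and $b'\equiv\pm a\theta$ for odd $t$, modulo $r$. The sign does not affect the covariance. Thus $(r-1)\gamma=2r^2\lambda$, where $\lambda$ is the least top covariance eigenvalue of a random $Y\in\mathbb Z[\omega]$ with mean $x$ (even $t$) or $x\theta$ (odd $t$).

Move the origin to the midpoint of a horizontal lattice edge. After a reflection, the mean of $Y=(Y_1,Y_2)$ is $(\frac12-x,0)$ for even $t$ and $(0,\sqrt3(\frac12-x))$ for odd $t$. Every lattice point has $3Y_1^2+Y_2^2\ge\frac34$. Equality holds at the four points $(\pm\frac12,0)$ and $(0,\pm\frac{\sqrt3}2)$. In both cases,
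$$3\operatorname{Var}Y_1+\operatorname{Var}Y_2\ge3x(1-x), \tag{5}$$
so $\lambda\ge\frac34x(1-x)$. For odd $t$, the coordinate $Y_2\in\frac{\sqrt3}2\mathbb Z$ has mean $\frac{\sqrt3}{2}(1-2x)$. This also gives $\lambda\ge\frac32x(1-2x)$.

To attain these bounds, use only the four points, so that (5) is an equality.

- For even $t$, split the mass $x(1-x)$ equally between $(0,\pm\frac{\sqrt3}2)$. Place the rest on the other two points to match the mean. Both variances equal $\frac34x(1-x)$.
- For odd $t$, split the mass $\min\{3x(1-x),2x\}$ equally between $(\pm\frac12,0)$, and again match the mean with the rest. If $x\ge\frac13$, both variances equal $\frac34x(1-x)$. Otherwise they are $\frac x2$ and $\frac32x(1-2x)\ge\frac x2$.

Matching the mean is possible because the split mass is at most $2x$. The covariance is diagonal because $Y_1Y_2=0$ and one coordinate has mean zero. ∎

### B.3 A Space of Modulated Waves

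We now prove Theorem 2. A design of higher order also has every lower order, and the claimed price is $1+o(1)$ when $\kappa_t\le3N^{1/2}$. Since $\kappa_{t+1}\le3\kappa_t$, we may assume that $\kappa_t\ge N^{1/2}$. Then
$$c\log L\le t\le t_{\max}:=(p-1)\log_pN .$$

Define
$$\Delta_n(z)=\prod_{0\le i<j<n}(1-z^{j-i}),\qquad \rho_n=\binom n2 .$$
This polynomial vanishes to order $\rho_n$ at 1. For $|z|=1$, its modulus is that of the Vandermonde determinant $\det(z^{ij})_{0\le i,j<n}$. Hadamard's inequality gives
$$|\Delta_n(z)|\le n^{n/2}. \tag{6}$$
Equality needs the first two rows to be orthogonal, that is, $1+z+\dots+z^{n-1}=0$.

Fix $n>p$ so large that $(p-1)d\log n<\frac18(n-1)\log p$. Put
$$F=\Delta_n^{\lceil t_{\max}/\rho_n\rceil},\qquad k=\deg F,\qquad q=n!\,.$$
Then $t\le k=O(\log L)$, the roots of $F$ lie in $\mu_q$, and $F$ is divisible by $(1-z)^t$ and by $1-z^p$. Each coefficient is at most the maximum modulus on the circle, so (6) gives $\|F\|_1\le L^{1/8}$. For every integer $h\ne0$, $F(z)$ divides $F(z^h)$ as a Laurent polynomial.

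Let $V$ be the space of real functions on $\mathbb Z^d$ with $F(T_i)v=0$ for all $i$. It contains the polynomials of degree below $t$ and the real waves of period $p$. The extreme coefficients of $F$ are $\pm1$. So $v$ may be prescribed freely on $\Omega_0=\{0,\dots,k-1\}^d$, and all its other values are fixed integer combinations of these.

We regard $V$ as a subspace of $\mathbb R^\Omega$, with the norm of that space. For a real polynomial $g$, define $\Pi g\in V$ by $\langle\Pi g,v\rangle=\langle g,v\rangle$ for all $v\in V$. On $\mathbb R^\Omega$ this is the orthogonal projection. The set $\Lambda=\Pi(\mathbb Z[z])$ is a lattice with basis $\Pi z^u$, $u\in\Omega_0$.

Each $v\in V$ has a unique expansion
$$v(u)=\sum_{\zeta\in\mu_q^d}\zeta^uv_\zeta(u),$$
where the $v_\zeta$ are polynomials of degree below $k$ in each variable.

**Lemma 1 (Slow modulation).** *Let $v\in V$.*

1. *On $[0,L]^d$ we have $|v_\zeta|+L|\nabla v_\zeta|\lesssim N^{-1/2}\|v\|$. In particular $\|v\|_\infty\lesssim N^{-1/2}\|v\|$ on $\Omega$.*
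2. *If $h$ has degree $O(\log L)$, then $\|\Pi h\|\lesssim N^{-1/2}\big(\max_{\mu_q^d}|h|+\|h\|_1/L\big)$.*
3. *If $v_\zeta$ is constant, then $\big|N^{-1}\sum_{u\in\Omega}\zeta^{-u}v(u)-v_\zeta\big|\lesssim N^{-1/2}\|v\|/L$.*

*Proof.* On each residue class modulo $q$, the function $v$ agrees with a real polynomial $P$. Markov's inequality gives $|\partial_iP|\le2k^2L^{-1}\max|P|$ on $[0,L]^d$. Hence $|P|\ge\frac12\max|P|$ on a subcube of side $L/(4dk^2)$. This subcube contains $\gtrsim N$ points of $\Omega$ in the class, so $\max|P|\lesssim N^{-1/2}\|v\|$. Fourier inversion over the classes and Markov's inequality prove (1).

For (2), replace $v_\zeta(u)$ by $v_\zeta(0)$ in $\langle h,v\rangle$. This leaves $\sum_\zeta h(\zeta)v_\zeta(0)$, and (1) bounds both this sum and the error.

For (3), treat each component $\zeta'\ne\zeta$ by summation by parts in a coordinate where $\zeta'$ and $\zeta$ differ. Each of the $N/L$ lines contributes $\lesssim N^{-1/2}\|v\|$. ∎

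**Lemma 2 (Local decoding).** *Let $v\in V$, and let $\tilde v(u)$ be $v(u)$ minus a nearest integer, for $u\in\Omega$. If $\|\tilde v\|\le L^{1/8}$, then $\tilde v\in V$.*

*Proof.* Put $K=\lfloor L/(2k)\rfloor$ and fix $u\in\Omega$. For one choice of sign, the points $u\pm jhe_1$ lie in $\Omega$ for all $j\le k$ and $1\le h\le K$. Since $F(T_1^{\pm h})v=0$ and $F(0)=1$,
$$|\tilde v(u)|\le\sum_{j=1}^k|F_j|\,|\tilde v(u\pm jhe_1)|.$$
Averaging over $h$ and using Cauchy–Schwarz gives $\|\tilde v\|_\infty\le\|F\|_1\|\tilde v\|/\sqrt K$.

Wherever $F(T_i)\tilde v$ is defined inside $\Omega$, it is an integer of modulus at most $\|F\|_1^2\|\tilde v\|/\sqrt K<1$. So it vanishes, and $\tilde v$ is the restriction of the element of $V$ with the same values on $\Omega_0$. ∎

### B.4 An Integer Solution

Write $\Delta_p=(1-z)^{\rho_p}A(z)$. The polynomial $A$ is a product of factors $1+z+\dots+z^{j-1}$ with $j<p$. It has no root in $\mu_p$, and its value at a primitive $p$-th root is a unit.

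**Lemma 3.** *For every profile $b$ there is $g\in\mathfrak m^t$ such that $g\equiv-S\pmod r$, every $A(z_i)^k$ divides $g$, and*
$$g(\zeta)=b_\zeta\ \text{ on }\mathcal Z,\qquad g=0\ \text{ on }\mu_p^d\setminus\mathcal Z .$$

*Proof.* Let $q_0=\operatorname{lcm}(1,\dots,p-1)$. It divides $L$ by the choice of $p$, and $\Delta_p$ divides $(1-z^{q_0})^{\rho_p}$. The polynomial $1+z+\dots+z^{L-1}$ is divisible by $\prod_{j<\ell'}(1+z^{2^jq_0})$ for some $\ell'=\ell-O(1)$.

Modulo 2, the $j$-th factor equals $(1-z^{q_0})^{2^j}$. So it lies in the ideal $(2,\Delta_p^k)$ once $2^j\ge\rho_pk$. For large $L$, at least $s$ factors do so, and their product lies in $(r,\Delta_p^k)$. Multiplying over the coordinates gives a polynomial $g_0\equiv-S\pmod r$ that is divisible by $\prod_i\Delta_p(z_i)^k$. It has all the required properties except for its values on $\mathcal Z$.

Each Galois orbit in $\mathcal Z$ has one point of the form $\zeta=(\omega,\omega^{a_2},\dots,\omega^{a_d})$ with $1\le a_i<p$. Put
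$$H_\zeta=(1-z_1)^{t-(p-1)(d-1)}\prod_{i=2}^d\ \prod_{\substack{0\le a<p\\a\ne a_i}}(z_i-z_1^a)\ \prod_{i=1}^dA(z_i)^k .$$
Then $H_\zeta\in\mathfrak m^t$. It vanishes on $\mu_p^d$ outside the orbit of $\zeta$, and $H_\zeta(\zeta)$ is a unit times $(1-\omega)^t$.

The difference $b_\zeta-g_0(\zeta)$ is divisible by $r$ and by $(1-\omega)^t$, hence by their product. Adding $r\,c_\zeta(z_1)H_\zeta$ for a suitable $c_\zeta\in\mathbb Z[z_1]$ therefore corrects the value at $\zeta$, and with it the values on the whole orbit. Do this for each orbit. ∎

### B.5 A Fractional Sample

Fix $\eta>0$ and put $\sigma=(\kappa_t/N)^{1/2}$.

**Lemma 4.** *There is a finitely supported random $m\in V$ with $\mathbb Em=0$ and the following properties. On every draw, $(\mathbf 1+m)/r\in\Lambda$, $\|m\|_\infty\lesssim N^{-\varepsilon/2}$, and $m$ is orthogonal to the polynomials of degree below $t$. For every $f$,*
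$$\mathbb E\langle m,f\rangle^2\le(1+\eta+o(1))(r-1)\gamma\sigma^2\|f\|^2 .$$

*Proof.* Draw $b$ as in (4), take $g$ from Lemma 3, and define the real wave
$$m_b(u)=N^{-1}\sum_{\zeta\in\mathcal Z}b_\zeta\zeta^{-u}.$$
It lies in $V$. We will move $\Pi g$ close to $m_b$ by integer corrections.

*Small corrections.* Let
$$B_j(z)=(1-z)^jA(z)^{\lfloor j/\rho_p\rfloor},\qquad \Phi(z)=1+z+\dots+z^{p-1}.$$
Up to a bounded factor, $B_j$ is $\Delta_p^{\lfloor j/\rho_p\rfloor}$. By (6), $|B_j|\le C\kappa_j^{1/2}$ on the unit circle. By the equality case, there is a fixed $\beta\in(0,1)$ with $|B_j|\le C\beta^j\kappa_j^{1/2}$ at every point of $\mu_q$ where $\Phi\ne0$.

Consider the following polynomials in $\mathfrak m^t$, for $\tau\in\mathbb Z_{\ge0}^d$ with $\sum_i\tau_i=t$ and for $1\le i,j\le d$:
$$h_\tau=\prod_{i:\,\tau_i>0}\Phi(z_i)B_{\tau_i}(z_i),\qquad h_{ij}=(1-z_j^q)B_t(z_i).$$
Let $\mathcal H$ consist of their products with the monomials $z^u$, $u\in\Omega_0$. Then $|\mathcal H|\lesssim1$. Each $h\in\mathcal H$ has degree $O(\log L)$, norm $\|h\|_1\lesssim\kappa_t^{1/2}$, and modulus at most $C\beta^t\kappa_t^{1/2}$ on $\mu_q^d$. Since $t\ge c\log L$, Lemma 1(2) gives
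$$\|\Pi h\|\lesssim\sigma(\beta^t+L^{-1})\lesssim\sigma N^{-c}. \tag{7}$$

*What the corrections cannot change.* Let $W$ be the orthogonal complement of $\{\Pi h:h\in\mathcal H\}$ in $V$, and let $v\in W$. The functions $h_\tau(T)v$ and $h_{ij}(T)v$ lie in $V$ and vanish on $\Omega_0$, so they vanish everywhere. These operators therefore annihilate each component $\zeta^uv_\zeta(u)$ separately. A polynomial in the shifts that is nonzero at $\zeta$ acts injectively on such components. There are four cases.

- Some $\zeta_i$ is a root of $A$. Then $A(T_i)^k$ annihilates the component, and so does $g(T)$.
- No $\zeta_i$ is a root of $A$, and some $\zeta_i\notin\mu_p$. Then $h_{te_i}(\zeta)\ne0$, so $v_\zeta=0$.
- $\zeta\in\mu_p^d$ and some $\zeta_i\ne1$. Then $B_t(\zeta_i)\ne0$, so every $1-T_j^q$ annihilates the component. The polynomial $v_\zeta$ is periodic, hence constant.
- $\zeta=(1,\dots,1)$. Each $h_\tau$ is $\prod_i(1-z_i)^{\tau_i}$ times a factor that is nonzero at $\zeta$. So $v_\zeta$ has total degree below $t$, and $g(T)$ annihilates it.

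By Lemma 3, it follows that
$$\langle g,v\rangle=\sum_{\zeta\in\mathcal Z}b_\zeta v_\zeta\qquad(v\in W).$$
Let $P_W$ be the orthogonal projection onto $W$. The vector $P_W(\Pi g-m_b)$ is thus a linear function of $b$. By Lemma 1(3) and (4), its norm is $\lesssim\sigma/L$.

*Rounding the coefficients.* Choose real numbers $\alpha_h$ with
$$(I-P_W)(m_b-\Pi g)=r\sum_{h\in\mathcal H}\alpha_h\Pi h .$$
Round each $\alpha_h$ to a random adjacent integer $n_h$ with mean $\alpha_h$, and put $m=\Pi\big(g+r\sum_hn_hh\big)$. Then
$$m-m_b=P_W(\Pi g-m_b)+r\sum_h(n_h-\alpha_h)\Pi h .$$
So $\mathbb E[m\mid b]$ is linear in $b$, which gives $\mathbb Em=0$. By (7), $\|m-m_b\|\lesssim\sigma N^{-c}$.

The vector $m$ is the image under $\Pi$ of an element of $\mathfrak m^t$, so it is orthogonal to the polynomials of degree below $t$. Since $\Pi S=\mathbf 1$,
$$\frac{\mathbf 1+m}{r}=\Pi\Big(\frac{S+g}{r}+\sum_hn_hh\Big)\in\Lambda .$$
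Lemma 1(1) and (4) give $\|m\|_\infty\lesssim\kappa_t^{1/2}/N\le N^{-\varepsilon/2}$. Finally, (2) and (4) give
$$\mathbb E\langle m_b,f\rangle^2\le(1+\eta)(r-1)\gamma\kappa_tN^{-2}N'\|f\|^2 .$$
The variance bound follows because $N'/N\to1$, $\|m-m_b\|=o(\sigma)$ and $\gamma\ge c$. ∎

### B.6 Rounding to Nested Sets

**Lemma 5.** *Let $x^1,\dots,x^s\in\Lambda$ satisfy $\|x^j-2^{-j}\mathbf 1\|_\infty\le N^{-\varepsilon/4}$. Then there are random vectors $\xi^1\ge\dots\ge\xi^s$ in $\{0,1\}^\Omega$ with $\Pi\xi^j=x^j$ on every draw, $\mathbb E\xi^j=x^j$, and*
$$\operatorname{Var}\langle\xi^j,f\rangle\le(1+o(1))\,2^{-j}(1-2^{-j})\|f\|^2 .$$
*The $o(1)$ is uniform in $x$ and $f$.*

*Proof.* Let $\mathcal K$ be the compact convex set of tuples $y=(y^1,\dots,y^s)$ in $\mathbb R^\Omega$ with $\Pi y^j=x^j$ and $\|y^j-x^j\|_\infty\le N^{-1/4}$. For $y\in\mathcal K$, take independent uniform variables $U_u\in[0,1]$ and put $\xi^j_u=\mathbb I[U_u\le y_u^j]$. These vectors are nested. We will condition on the event $\mathcal E$ that $\Pi\xi^j=x^j$ for all $j$.

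Fix $j$ and a unit vector $f$, and put $Y=\langle\xi^j-y^j,f\rangle$.

*Fourier inversion.* Parametrize $\varphi\in V^s$ by its values on $\Omega_0$. Let $\mathbb T$ be the torus of these values modulo 1, with total measure 1. Each $\Pi(\xi^{j'}-y^{j'})$ lies in $\Lambda$, so
$$\mathbb E[Y^a\,\mathbb I_{\mathcal E}]=\int_{\mathbb T}\mathbb E\big[Y^ae^{2\pi i\langle\varphi,\xi-y\rangle}\big]\,d\varphi\qquad(a=0,1,2). \tag{8}$$
Write $\varphi_u,\xi_u,y_u\in\mathbb R^s$ for the entries at position $u$, and put $\chi_u=\mathbb Ee^{2\pi i\varphi_u\cdot(\xi_u-y_u)}$.

The vector $\xi_u$ takes each of the $s+1$ values $(1,\dots,1,0,\dots,0)$ with probability at least $2^{-s-1}$. Consecutive values differ in one coordinate. Hence
$$|\chi_u|\le\exp\big(-c\operatorname{dist}(\varphi_u,\mathbb Z^s)^2\big).$$

*Away from the origin.* Put $R=(\log L)^{d+2}$ and $\mathcal M=\{\varphi\in V^s:\|\varphi\|\le R\}$. On $\mathcal M$ we have $\|\varphi\|_\infty\lesssim N^{-1/2}$, so $\mathcal M$ embeds in $\mathbb T$. Outside its image, Lemma 2 gives $\sum_u\operatorname{dist}(\varphi_u,\mathbb Z^s)^2>R^2$.

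Expand $Y^a$ into terms that involve at most two positions each. Their coefficients have total modulus at most $N$. So the integrand of (8) is at most $CNe^{-cR^2}$ outside $\mathcal M$.

*Near the origin.* Let $\Sigma_u$ be the covariance matrix of $\xi_u$. On $\mathcal M$ we have $\sum_u|\varphi_u|^3\lesssim N^{-1/2}$. Taylor expansion gives
$$\prod_u\chi_u=\big(1+\tilde O(N^{-1/2})\big)G(\varphi),\qquad G(\varphi)=\exp\Big(-2\pi^2\sum_u\varphi_u^\top\Sigma_u\varphi_u\Big).$$

We need a lower bound on $I=\int_{\mathcal M}G$. In one variable, a solution of the recurrence has generating function $P(z)/F(z)$, where $\|P\|_1$ is at most $k\|F\|_1$ times the largest modulus of an initial value. The coefficients of $1/F$ are dominated by those of $(1-z)^{-k}$, which are at most $L^{k-1}$ below degree $L$. Applying this in each coordinate gives $\|v\|_\infty\le L^{kd}\max_{\Omega_0}|v|$ on $\Omega$.

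The ball $\|\varphi\|\le1$ therefore contains a cube of side $L^{-O(k)}$ in dimension $sk^d$, and $G\ge c$ on this ball. Thus $I\ge\exp(-C(\log L)^{d+2})$. The part of (8) outside $\mathcal M$ is then at most $I/N$, and
$$\Pr[\mathcal E]=\big(1+\tilde O(N^{-1/2})\big)I>0 .$$

*Conditional moments.* On $\mathcal M$, define
$$\alpha_u=\chi_u^{-1}\mathbb E\big[(\xi_u^j-y_u^j)e^{2\pi i\varphi_u\cdot(\xi_u-y_u)}\big]=2\pi i(\Sigma_u\varphi_u)_j+O(|\varphi_u|^2),$$
$$\beta_u=\chi_u^{-1}\mathbb E\big[(\xi_u^j-y_u^j)^2e^{2\pi i\varphi_u\cdot(\xi_u-y_u)}\big]=y_u^j(1-y_u^j)+O(|\varphi_u|).$$
If $a=1$ and $f$ is the indicator of $u$, the integrand of (8) is $\alpha_u\prod_{u'}\chi_{u'}=\tilde O(N^{-1/2})G$. Hence
$$\big\|\mathbb E[\xi^j\mid\mathcal E]-y^j\big\|_\infty\lesssim N^{-1/2}. \tag{9}$$

For $a=2$, independence shows that the integrand is
$$\prod_u\chi_u\cdot\Big[\Big(\sum_uf_u\alpha_u\Big)^2+\sum_uf_u^2(\beta_u-\alpha_u^2)\Big].$$
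Here $\sum_uf_u\alpha_u=i\Theta+\tilde O(N^{-1/2})$, where $\Theta=2\pi\sum_uf_u(\Sigma_u\varphi_u)_j$ is real and $|\Theta|\le CR$. So the integrand equals
$$G\cdot\Big[-\Theta^2+\sum_uf_u^2\,y_u^j(1-y_u^j)+\tilde O(N^{-1/2})\Big].$$
Since $G>0$, the term $-\Theta^2$ can only lower the integral. Therefore
$$\mathbb E[Y^2\mid\mathcal E]\le2^{-j}(1-2^{-j})+o(1). \tag{10}$$

*Exact means.* The map $y\mapsto x+y-\mathbb E_y[\xi\mid\mathcal E]$ is continuous on $\mathcal K$, because $\Pr[\mathcal E]>0$. It preserves the projections, and by (9) it maps $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which $\mathbb E_y[\xi\mid\mathcal E]=x$. The conditional law at this point has the required projections and means, and (10) bounds its variances. ∎

### B.7 Proof of Theorem 2

For each budget $r=2^j$, draw $m^j$ independently from Lemma 4 with order $t_r$, and put $x^j=(\mathbf 1+m^j)/r$. Given these vectors, draw $\xi$ from Lemma 5, and let $J_r$ be the support of $\xi^j$. The sets are nested.

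Fix $r=2^j$ and write $m=m^j$ and $X=r\xi^j-\mathbf 1$. Then $\Pi X=m$ on every draw, and $\mathbb E[X\mid m^1,\dots,m^s]=m$. The first identity shows that the design has order $t_r$. The second, with $\mathbb Em=0$, shows that every inclusion probability is exactly $1/r$.

Split $f=f_1+f_2$ with $f_1\in V$ and $f_2\perp V$. Then
$$\langle X,f\rangle=\langle m,f_1\rangle+\langle X,f_2\rangle,$$
and the last term has conditional mean $\langle m,f_2\rangle=0$. The two terms are therefore uncorrelated. Lemmas 4 and 5 give
$$\frac{\mathbb E\langle X,f\rangle^2}{r-1}\le(1+\eta+o(1))\,\frac{\gamma\kappa_{t_r}}{N}\,\|f_1\|^2+(1+o(1))\|f_2\|^2 .$$
Since $\|f_1\|^2+\|f_2\|^2=\|f\|^2$ and $\eta>0$ is arbitrary, the theorem follows. ∎
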